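# The Optimal Excess Risk Transform for Kernel Outcome Weighted Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome weighted learning (OWL) estimates an individualized treatment rule by minimizing a weighted surrogate risk. Its guarantees therefore depend on an inequality that converts an excess surrogate risk $\epsilon$ into lost clinical value. For the binomial, exponential and quadratic losses, the $\Psi$-transform of Wang (2026a) gives the order $\epsilon^{1/2}$. Margin-based refinements give $\epsilon^{2/3}$ at a regular decision boundary. In this article we determine the best possible conversion over balls of a Matérn space of Sobolev order $s$, for $m$ covariates with a density bounded above and below. A cellwise variational transform describes it from above and below, with no assumption on the boundary. At a regular boundary and for a well-specified target, the sharp exponent is $\max\{2/3,\,1-1/(2s)\}$. When $s>1+m/2$ and the boundary is interior, we also find the exact leading constant. For almost every treatment cost the boundary assumption can be dropped, and the optimal exponent then changes at $s=m$. Finally, for $s\ge 1+m/2$, kernel OWL attains the excess risk $n^{-(2s-1)/(2s+m-1)}$ at regular boundaries, and this rate is minimax optimal.

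**Keywords:** Calibration; Convergence rate; Individualized treatment rule; Matérn kernel; Sobolev space

## 1 Introduction

Patients respond differently to the same treatment, and an individualized treatment rule uses baseline covariates to decide who should receive it. We consider a two-arm trial with covariates $X\in\mathbb R^m$, treatment $A\in\{1,-1\}$, reward $R\ge0$ and known propensity $\pi(A,X)$. Write $w=R/\pi(A,X)$. The rule $\operatorname{sign}f$ has the largest expected reward when $f$ minimizes
$$\mathcal R(f)=\mathbb E[w\,\mathbb I\{A\ne\operatorname{sign}f(X)\}].$$
OWL (Zhao et al. 2012) minimizes instead an empirical version of $\mathcal R_T(f)=\mathbb E[w\,T(Af(X))]$ for a surrogate loss $T\ge0$, usually over a reproducing kernel Hilbert space (RKHS). We denote the two excess risks, relative to all measurable functions, by $\mathcal E(f)=\mathcal R(f)-\mathcal R^*$ and $\mathcal E_T(f)=\mathcal R_T(f)-\mathcal R_T^*$.

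The main theorem of Wang (2026a, Theorem 2.5) states that
$$\Psi(\mathcal E(f))\le\mathcal E_T(f),\tag{1}$$
where $\Psi$ extends the $\psi$-transform of Bartlett et al. (2006). Related inequalities for weighted classification are due to Scott (2011) and Zhou and Kosorok (2017). Four of the losses tabulated by Wang (2026a) have a nonlinear $\Psi$: the binomial, exponential, truncated quadratic and ARC losses. For each of them, (1) gives $\mathcal E\lesssim\mathcal E_T^{1/2}$. The surrogate rate $n^{-1/2}$ obtained there for Matérn kernels thus becomes $n^{-1/4}$ for the binomial loss. The same square root appears in Wang (2026b).

The square root cannot be removed without further information (Frongillo and Waggoner 2021; Mao et al. 2024). One remedy is to change the loss (Mohri and Zhong 2026). Another is the margin condition $P(0<|\tau(X)|\le t)\lesssim t^\kappa$ on the conditional treatment effect $\tau$, which gives the exponent $(1+\kappa)/(2+\kappa)$ (Bartlett et al. 2006; Audibert and Tsybakov 2007). The model margin condition of Mohri and Zhong (2025) gives the same exponents. A treatment effect that crosses zero with nonzero slope has $\kappa=1$, and these bounds then give $2/3$.

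All these arguments compare the two risks one covariate value at a time. The least favorable $f$ places its entire error in a thin layer around the decision boundary. A function of bounded Matérn norm cannot concentrate its error so sharply, and we determine how much is gained from this restriction. Table 1 compares the resulting exponents.

| Argument | Exponent | Matérn 3/2, $m=5$ |
|---|---|---|
| $\Psi$-transform (1) | $1/2$ | $1/2$ |
| Margin condition | $2/3$ | $2/3$ |
| Sup-norm comparison (Audibert and Tsybakov 2007) with Sobolev interpolation | $1-m/(2s)$ | $3/8$ |
| Theorem 2.4 (sharp) | $\max\{2/3,\,1-1/(2s)\}$ | $7/8$ |

*Table 1: The exponent $\gamma$ in $\mathcal E\lesssim\mathcal E_T^\gamma$ at a regular boundary, when $f$ and the target lie in a Matérn ball of Sobolev order $s$.*

This article makes four contributions. First, we introduce a cellwise transform and show that it bounds the optimal conversion over a Matérn ball from both sides. This requires neither convexity of the loss, nor smoothness of the target, nor a margin condition. Second, we evaluate the transform when the treatment effect vanishes to finite order, and we find the exact asymptotic constant at regular interior boundaries. Third, we find the best exponent that holds for almost every treatment cost without any boundary assumption. Finally, we obtain the minimax rate at regular boundaries and show that kernel OWL attains it.

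Several tools are borrowed. Expansions of excess risks and value functionals as boundary integrals appear in Samworth (2012) and Chen and Gao (2025). The sharp one-dimensional inequality behind our constant is due to Taikov (1968). The result on costs uses the Morse–Sard theorem of Bourgain et al. (2015) and a variant of the counterexample of Whitney (1935). The linearization of the penalized estimator follows an idea of Cox and O'Sullivan (1990).

Section 2 develops the transform, Section 3 gives learning rates, and Section 4 discusses the scope of the results. The proofs follow in the supplementary material.

## 2 Relating Excess Risk to Excess Surrogate Risk in Kernel Classes

Let $\mu_a(x)=\mathbb E[R\mid X=x,A=a]$, $\tau=\mu_1-\mu_{-1}$ and $d^*=\operatorname{sign}\tau$, with $\operatorname{sign}0=1$. The conditional excess surrogate risk is
$$D(x,u)=\mu_1(x)T(u)+\mu_{-1}(x)T(-u)-\inf_{u'}\{\mu_1(x)T(u')+\mu_{-1}(x)T(-u')\}.$$
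Conditioning on $X$ gives
$$\mathcal E(f)=\mathbb E\big[|\tau(X)|\,\mathbb I\{\operatorname{sign}f(X)\ne d^*(X)\}\big],\qquad \mathcal E_T(f)=\mathbb E\,D(X,f(X)).$$

Let $\mathcal X=[0,1]^m$. Let $\mathcal H$ be the RKHS on $\mathcal X$ of the Matérn kernel $k$ with smoothness $\alpha>0$, bandwidth $\varrho$ and $k(x,x)=1$. Put $s=\alpha+m/2$. Then $\mathcal H$ consists of the restrictions of functions in $H^s(\mathbb R^m)$, and $\|f\|_\infty\le\|f\|_{\mathcal H}$. By the formula for the Matérn spectral density (Rasmussen and Williams 2006, Section 4.2),
$$\|f\|_{\mathcal H}^2=\frac1{C_k}\min_{F|_{\mathcal X}=f}\|\Lambda F\|_2^2,\qquad \Lambda=\Big(\frac{2\alpha}{\varrho^2}-\Delta\Big)^{s/2},\qquad C_k=\frac{2^m\pi^{m/2}\Gamma(s)(2\alpha)^\alpha}{\Gamma(\alpha)\varrho^{2\alpha}}.$$
Here $\|\cdot\|_2$ is the Lebesgue $L^2$ norm on the domain of the function.

### 2.1 Assumptions

Fix $B<\infty$.

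**A1.** $X$ has a density $p$ on $\mathcal X$, and $p,\mu_1,\mu_{-1}$ lie between two positive constants.

**A2.** There are a measurable $f^*$ with $\|f^*\|_\infty\le B$ and constants $0<c_0\le C_0$ such that, for all $x$ and $|u|\le B$,
$$c_0(u-f^*(x))^2\le D(x,u)\le C_0(u-f^*(x))^2,\qquad c_0|\tau(x)|\le d^*(x)f^*(x)\le C_0|\tau(x)|.$$

**Definition 2.1 (Smooth Convex Loss).** A convex $T:\mathbb R\to[0,\infty)$ is a *smooth convex loss* if, for some $u_0\in(0,\infty]$, it is $C^\infty$ with $T'<0<T''$ on $(-u_0,u_0)$, and $L(u)=\log\{T'(-u)/T'(u)\}\to\infty$ as $u\uparrow u_0$.

The binomial and exponential losses qualify with $u_0=\infty$. The truncated quadratic loss and the ARC losses $|1-u|^q$, $q>1$, qualify with $u_0=1$.

**Lemma 2.1.** *Under A1, every smooth convex loss satisfies A2 with $f^*=L^{-1}(\log(\mu_1/\mu_{-1}))$, for every $B\ge\|f^*\|_\infty$. The nonconvex truncated binomial loss $\min\{\sigma_0,\log(1+e^{-u})\}$ also satisfies A2, with $f^*=\log(\mu_1/\mu_{-1})$, if $\sigma_0$ is large enough.*

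### 2.2 The Cellwise Transform

Let $\mathcal F_\rho=\{f\in\mathcal H:\|f\|_{\mathcal H}\le\rho,\ \|f\|_\infty\le B\}$, and define
$$\Omega_\rho(\epsilon)=\sup\{\mathcal E(f):f\in\mathcal F_\rho,\ \mathcal E_T(f)\le\epsilon\}.$$
This is the smallest nondecreasing function for which $\mathcal E(f)\le\Omega_\rho(\mathcal E_T(f))$ on $\mathcal F_\rho$. It is therefore the best possible replacement for $\Psi^{-1}$ in (1).

**Definition 2.2 (Cellwise Transform).** For $h\in\{1,1/2,1/3,\dots\}$, divide $\mathcal X$ into cubes of side $h$, called cells. Let $\mathcal A_h$ be the set of nonnegative functions that are constant on each cell. For a reference function $f_0$, put
$$\Phi_h(\epsilon;f_0)=\sup_{a\in\mathcal A_h,\ \|a\|_2^2\le\epsilon}\mathbb E\big[|\tau(X)|\,\mathbb I\{d^*(X)f_0(X)\le a(X)\}\big].$$
We write $\Phi_h(\epsilon)=\Phi_h(\epsilon;\tau)$, for which the event is $\{|\tau|\le a\}$.

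The transform allocates an error budget among finitely many cells. The following theorem shows that the norm constraint acts only by setting the size of the cells.

**Theorem 2.2.** *Assume A1 and A2, and fix $\theta\in(0,1)$. There is a constant $C\ge1$, depending only on $\theta$, $m$, the kernel and the constants in A1 and A2, with the following properties.*

1. *For every $h$ and all $f,f_0\in\mathcal H$ bounded in absolute value by $B$,*
$$\mathcal E(f)\le\Phi_h\Big(C\big\{\mathcal E_T(f)+\mathcal E_T(f_0)+h^{2s}\|f-f_0\|_{\mathcal H}^2\big\};\,f_0\Big).$$
2. *Let $0<\epsilon\le\rho^2$ and $h=1/\lceil(\rho^2/\epsilon)^{1/(2s)}\rceil$. If $\|f_0\|_{\mathcal H}\le\theta\rho$, $\|f_0\|_\infty<B/2$ and $\mathcal E_T(f_0)\le\epsilon/C$, then*
$$\tfrac12\,\Phi_h(\epsilon/C;f_0)\le\Omega_\rho(\epsilon)\le\Phi_h(C\epsilon;f_0).$$
3. *If $\|f^*\|_{\mathcal H}\le\theta\rho$ and $\|f^*\|_\infty<B/2$, then for the same $\epsilon$ and $h$,*
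$$\tfrac12\,\Phi_h(\epsilon/C)\le\Omega_\rho(\epsilon)\le\Phi_h(C\epsilon).\tag{2}$$

Part 2 is uniform in $\rho$ and allows $f^*\notin\mathcal H$. It applies whenever $\epsilon$ exceeds a constant multiple of the approximation error of a slightly smaller class. Its order is never worse than that of (1). Indeed, $d^*f_0\le a$ implies $c_0|\tau|\le a+|f_0-f^*|$, so $\Phi_h(C\epsilon;f_0)\lesssim\epsilon^{1/2}$. In (2), the loss and the baseline reward enter only through $C$.

For convex $T$ and $f^*\in\mathcal F_\rho$, the gain is available to any measurable $f$ after a step that uses no data. Clip $f$ to $[-B,B]$, and let $\Pi f$ be the $L^2$ projection of the result onto the closed convex set $\mathcal F_\rho$. Clipping does not increase $\mathcal E_T$, and projection does not increase the distance to $f^*$. Hence A2 gives $\mathcal E(\Pi f)\le\Omega_\rho(C\mathcal E_T(f))$.

The proof of Theorem 2.2 uses the following scaled Sobolev embedding and its converse.

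**Lemma 2.3.** *There is a constant $C$, depending only on $m$ and the kernel, such that the following hold for every $h$.*

1. *For each $g\in\mathcal H$ there is $a\in\mathcal A_h$ with $|g|\le a$ and $\|a\|_2^2\le C(\|g\|_2^2+h^{2s}\|g\|_{\mathcal H}^2)$.*
2. *For each $a\in\mathcal A_h$ there is $g\in\mathcal H$ with $a\le g\le\|a\|_\infty$ and $\|g\|_2^2+h^{2s}\|g\|_{\mathcal H}^2\le C\|a\|_2^2$.*

### 2.3 Sharp Exponents

For the rest of Section 2, let $f^*\in\mathcal H$, fix $\rho>\|f^*\|_{\mathcal H}$ and take $B=2\rho$. Then $\mathcal F_\rho$ is the whole ball of radius $\rho$, and (2) applies with $h\asymp\epsilon^{1/(2s)}$. Orders of magnitude refer to $\epsilon\downarrow0$.

**Definition 2.3 (Local Margin Condition).** The trial has *local margin exponent* $\kappa\in(0,1]$, with constant $K$, if
$$P(X\in Q,\ 0<|\tau(X)|\le t)\le K\ell^{m-1}t^\kappa$$
for all $t>0$ and all axis-parallel cubes $Q\subset\mathcal X$ of side $\ell$.

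The choice $Q=\mathcal X$ is the usual margin condition. The smaller cubes require the near-ties to be spread out as they are along a hypersurface.

**Theorem 2.4.** *Assume A1 and A2. For $\kappa\in(0,1]$, put*
$$\gamma(\kappa)=\max\Big\{\frac{1+\kappa}{2+\kappa},\ \frac{1+\kappa}2\Big(1-\frac1{2s}\Big)\Big\}.$$

1. *If the trial has local margin exponent $\kappa$, then $\Omega_\rho(\epsilon)\lesssim\epsilon^{\gamma(\kappa)}$.*
2. *Suppose that $\tau$ is $C^\nu$ on a neighborhood of $\mathcal X$, and that at each zero in $\mathcal X$ some derivative of order at most $\nu$ is nonzero. Then the trial has local margin exponent $1/\nu$.*
3. *Suppose that a $C^1$ hypersurface $\Sigma$ passes through an interior point of $\mathcal X$, near which $|\tau|\asymp\operatorname{dist}(\cdot,\Sigma)^{1/\kappa}$. Then $\Omega_\rho(\epsilon)\gtrsim\epsilon^{\gamma(\kappa)}$.*

Call the boundary *regular* if $\tau$ is $C^1$, has an interior zero, and has nonzero gradient at every zero. All three parts then apply with $\kappa=1$, so for every such trial
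$$\Omega_\rho(\epsilon)\asymp\epsilon^{\max\{2/3,\ 1-1/(2s)\}}.$$
This exponent exceeds the margin-based exponent exactly when $s>3/2$, which holds for every Matérn kernel once $m\ge3$. A Gaussian RKHS embeds continuously in every Matérn space. If it contains $f^*$ and the boundary is regular, then $\mathcal E\lesssim\mathcal E_T^{1-\delta}$ on its balls for every $\delta>0$.

### 2.4 The Exact Constant

For a smooth convex loss, define
$$W=\tfrac12\,p\,\{\mu_1T''(f^*)+\mu_{-1}T''(-f^*)\},\qquad\vartheta=\frac1{2s},\qquad \mathsf K_s=\frac{(2s-1)^{\vartheta-1}}{\sin(\pi\vartheta)}.$$

**Theorem 2.5.** *Let $T$ be a smooth convex loss and $\alpha>1$. Assume A1 with $p,\mu_1,\mu_{-1}$ continuous. Suppose that $\Sigma=\{f^*=0\}$ is nonempty and lies in the interior of $\mathcal X$, and that $\nabla f^*\ne0$ on $\Sigma$. Then*
$$\lim_{\epsilon\downarrow0}\frac{\Omega_\rho(\epsilon)}{\epsilon^{1-\vartheta}}=\frac{\mathsf K_s}{|T'(0)|}\,\big\{C_k(\rho^2-\|f^*\|_{\mathcal H}^2)\big\}^{\vartheta}\,\max_{x\in\Sigma}\frac{W(x)^\vartheta}{|\nabla f^*(x)|}.$$

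Asymptotically least favorable errors concentrate near a single point of the boundary. Only the part of the squared radius not used by $f^*$ contributes to the constant.

### 2.5 Almost Every Treatment Cost

Suppose that treatment $1$ carries a cost $c\ge0$. To keep rewards nonnegative, we add $c$ to the reward of the other arm. The treatment effect becomes $\tau-c$, and we write $f_c^*$ and $\Omega_{\rho,c}$ for the corresponding target and optimal conversion.

We use a standard fact: since $s>m/2$, composition with a smooth function maps bounded subsets of $\mathcal H$ to bounded subsets (Bahouri et al. 2011, Theorem 2.87). For a smooth convex loss under A1, $\mu_{\pm1}\in\mathcal H$ therefore implies $f_c^*\in\mathcal H$.

**Theorem 2.6.** *Let $T$ be a smooth convex loss and $(m,s)\ne(2,2)$. Put*
$$\gamma^*=\begin{cases}1-1/(2s)&\text{if }s\ge m\text{ and }s>3/2,\\ 2/3&\text{otherwise.}\end{cases}$$

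1. *For every trial satisfying A1 with $\mu_{\pm1}\in\mathcal H$, for Lebesgue-almost every $c\ge0$, and for every $\rho>\|f_c^*\|_{\mathcal H}$, we have $\Omega_{\rho,c}(\epsilon)\lesssim\epsilon^{\gamma^*}$.*
2. *There is such a trial for which $\Omega_{\rho,c}(\epsilon)\gtrsim\epsilon^{\gamma^*}$ for every $c\in(0,1)$ and every $\rho>\|f_c^*\|_{\mathcal H}$.*

For these trials, the square root in (1) can thus have the correct order only on a null set of costs. For $m\ge2$, the optimal exponent jumps at $s=m$.

## 3 Learning Rates

Let $T$ be a smooth convex loss. Assume A1, $f^*\in\mathcal H$, and $w\le\bar w$ almost surely. From $n$ independent observations, kernel OWL computes
$$\hat f_\lambda=\arg\min_{f\in\mathcal H}J_n(f),\qquad J_n(f)=\frac1n\sum_{i=1}^nw_iT(A_if(X_i))+\frac\lambda2\|f\|_{\mathcal H}^2.$$
Let $\mathcal P$ be the class of trials with $\|f^*\|_{\mathcal H}\le\rho$ and local margin exponent $1$, where $\rho$, $K$, $\bar w$ and the bounds in A1 are fixed. Put
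$$r_n=n^{-(2s-1)/(2s+m-1)}.$$

**Theorem 3.1.**

1. *If $\lambda=n^{-2s/(2s+m)}$, then $\|\hat f_\lambda\|_{\mathcal H}=O_P(1)$ and $\mathcal E_T(\hat f_\lambda)=O_P(\lambda)$. Consequently $\mathcal E(\hat f_\lambda)=O_P(\lambda^\gamma)$ for each exponent $\gamma$ supplied by part 1 of Theorem 2.4 or Theorem 2.6.*
2. *If $\alpha\ge1$ and $\lambda=n^{-2s/(2s+m-1)}$, then $\mathcal E(\hat f_\lambda)=O_P(r_n)$ uniformly over $\mathcal P$.*

**Theorem 3.2.** *Let $\alpha\ge1$. Suppose that the bounds in A1 allow all values in $[3/8,1]$, that $\bar w\ge2$ and $K\ge16$, and that $\rho$ is large enough. Then there is $c_1>0$ such that, for all $n$,*
$$\inf_{\hat f}\ \sup_{P\in\mathcal P}P\{\mathcal E(\hat f)\ge c_1r_n\}\ge\tfrac18,$$
*where the infimum is over all estimators.*

The surrogate rate in part 1 of Theorem 3.1 is the classical one, and the gain comes from the conversion. Part 2 uses less regularization. This is possible because the leading stochastic error has uniformly small variance over $\mathcal X$, so only the remainder has to pass through the transform.

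For the Matérn 3/2 kernel with five covariates, $r_n=n^{-7/12}$. Inequality (1) with the surrogate rate of Wang (2026a) gives $n^{-1/4}$. The margin-based inequality with the classical surrogate rate gives $n^{-16/39}$. Rates for Sobolev kernel classifiers without a boundary condition are studied by Lai et al. (2024).

## 4 Conclusions

Over a Matérn ball, the conversion of excess surrogate risk into excess risk is governed by the treatment effect at the spatial scale $(\epsilon/\rho^2)^{1/(2s)}$. This gives sharp exponents, an exact constant and a minimax rate for the standard kernel estimator.

These conclusions use more than inequality (1) does: a norm bound or a projection step, the bounds in A1, and quadratic growth of the conditional risk. The last requirement excludes the hinge and sigmoid losses, for which $\Psi$ is already linear. We have not determined the exact constant when the decision boundary meets $\partial\mathcal X$, the case $m=s=2$ of Theorem 2.6, or the minimax rate for $\alpha<1$.

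## Supplementary Material

The constant $C$ may change from line to line.

### S.1 Proof of Lemma 2.1

For a smooth convex loss, $L$ is odd and
$$L'(u)=\frac{T''(u)}{|T'(u)|}+\frac{T''(-u)}{|T'(-u)|}>0.$$
So $L$ is a diffeomorphism of $(-u_0,u_0)$ onto $\mathbb R$. The first-order condition $\mu_1T'(u)=\mu_{-1}T'(-u)$ reads $L(u)=\log(\mu_1/\mu_{-1})$, which identifies $f^*$. By A1, $f^*$ stays in a compact subinterval, and $d^*f^*\asymp|\log(\mu_1/\mu_{-1})|\asymp|\tau|$.

For a fixed small $\delta$, we have $\partial_u^2D\asymp1$ on $|u-f^*|\le\delta$, which gives the quadratic bounds there. In the remaining range, $\delta\le|u-f^*|\le2B$ and $D$ is bounded above. Convexity gives $D\gtrsim\delta^2$ in this range, so the quadratic bounds hold there too.

Now let $T$ be the truncated binomial loss. Write $G$ and $G_0$ for the conditional risks of $T$ and of the binomial loss. Then
$$\min\{G_0,\ \sigma_0\min(\mu_1,\mu_{-1})\}\le G\le G_0,\qquad \inf_uG_0\le(\mu_1+\mu_{-1})\log2.$$
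For large $\sigma_0$, the two infima agree and $\min(D_0,1)\le D\le D_0$, where $D_0$ belongs to the binomial loss. Hence A2 holds. ∎

### S.2 Proof of Lemma 2.3

*Part 1.* Choose one point $x_j$ in each of finitely many closed unit lattice cubes. The kernel is bounded and decays exponentially, so the matrix $(k(x_i,x_j))$ has uniformly bounded row sums. For $U\in H^s(\mathbb R^m)$, the reproducing property gives
$$\Big|\sum_jb_jU(x_j)\Big|^2\le C\|U\|_{H^s}^2\sum_{i,j}b_ib_jk(x_i,x_j)\le C\|U\|_{H^s}^2\sum_jb_j^2.$$
Hence $\sum_jU(x_j)^2\le C\|U\|_{H^s}^2$. Applying this to $U=G(h\,\cdot)$ yields
$$h^m\sum_{\text{cells }Q}\sup_QG^2\le C\big(\|G\|_2^2+h^{2s}\|G\|_{H^s}^2\big).$$

There is a single linear extension operator that is bounded from $H^j(\mathcal X)$ to $H^j(\mathbb R^m)$ for every integer $j\ge0$ (Stein 1970, Chapter VI, Theorem 5). By interpolation it extends $g$ to a function $G$ with $\|G\|_2\le C\|g\|_2$ and $\|G\|_{H^s}\le C\|g\|_{\mathcal H}$. Take $a=\sup_Q|g|$ on each cell $Q$.

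*Part 2.* Let $a_j$ be the value of $a$ on the cell $h(j+[0,1]^m)$, $j\in\mathbb Z^m$, with $a_j=0$ outside $\mathcal X$. Choose $0\le\phi\in C_c^\infty((-1,2)^m)$ with $\sum_j\phi(\cdot-j)=1$. Put
$$b_j=\max_{|i-j|_\infty\le1}a_i,\qquad g(x)=\sum_jb_j\,\phi(x/h-j).$$
On cell $i$ only the terms with $|i-j|_\infty\le1$ contribute, so $a\le g\le\|a\|_\infty$. The supports have bounded overlap, so $\|g\|_{H^l}^2\le Ch^{-2l}\|a\|_2^2$ for each integer $0\le l\le\lceil s\rceil$. Interpolation gives the same bound for $l=s$. ∎

### S.3 Proof of Theorem 2.2

By A1 and A2, $\mathcal E_T(f)\asymp\|f-f^*\|_2^2$ whenever $\|f\|_\infty\le B$.

*Part 1.* We have $\|f-f_0\|_2^2\le C\{\mathcal E_T(f)+\mathcal E_T(f_0)\}$. Apply part 1 of Lemma 2.3 to $f-f_0$ to obtain $a$. Wherever $\operatorname{sign}f\ne d^*$ we have $d^*f\le0$, and so $d^*f_0\le|f-f_0|\le a$. The definition of $\Phi_h$ gives the claim.

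*Part 2.* The choice of $h$ gives $2^{-2s}\epsilon\le h^{2s}\rho^2\le\epsilon$. The upper bound follows from part 1 after enlarging $C$.

For the lower bound, let $a\in\mathcal A_h$ satisfy $\|a\|_2^2\le\epsilon/C$. Replacing $a$ by $\min(a,\|f_0\|_\infty)$ does not change the event $\{d^*f_0\le a\}$, so assume $a\le\|f_0\|_\infty$. Take $g$ from part 2 of Lemma 2.3, and put $f_\pm=f_0\pm(g+\delta)$ with $\delta>0$. With $C'$ independent of $C$,
$$\|f_\pm\|_{\mathcal H}\le\theta\rho+\frac{C'\rho}{\sqrt C}+\delta\|1\|_{\mathcal H},\qquad \|f_\pm\|_\infty\le2\|f_0\|_\infty+\delta,\qquad \mathcal E_T(f_\pm)\le C'\Big(\frac\epsilon C+\delta^2\Big).$$
Choose $C$ large and then $\delta$ small. Both functions then lie in $\mathcal F_\rho$ and have $\mathcal E_T\le\epsilon$.

On $\{d^*f_0\le a\}$, we have $f_-<0$ where $d^*=1$, and $f_+>0$ where $d^*=-1$. Therefore
$$\mathbb E\big[|\tau|\,\mathbb I\{d^*f_0\le a\}\big]\le\mathcal E(f_+)+\mathcal E(f_-)\le2\Omega_\rho(\epsilon).$$
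Take the supremum over $a$.

*Part 3.* Use $f_0=f^*$ in part 2. By A2, $\Phi_h(\epsilon/C_0^2)\le\Phi_h(\epsilon;f^*)\le\Phi_h(\epsilon/c_0^2)$. ∎

### S.4 Proof of Theorem 2.4

*Part 1.* Let $a\in\mathcal A_h$ have cell values $a_Q$ and $\|a\|_2^2\le\epsilon$, and let $r>0$. In $\mathbb E[|\tau|\mathbb I\{|\tau|\le a\}]$, the region $|\tau|\le r$ contributes at most $Kr^{1+\kappa}$. The region $r<|\tau|\le a$ contributes at most $\mathbb E[a^2]/r\le C\epsilon/r$. It also contributes at most
$$\sum_{Q:\,a_Q>r}Kh^{m-1}a_Q^{1+\kappa}\le Kr^{\kappa-1}h^{m-1}\sum_Qa_Q^2\le Kr^{\kappa-1}\epsilon/h.$$
Take $r=\epsilon^{1/(2+\kappa)}$ with the first bound and $r=(\epsilon/h)^{1/2}$ with the second. For all $h$ and $\epsilon$, this gives
$$\Phi_h(\epsilon)\le C\min\big\{\epsilon^{(1+\kappa)/(2+\kappa)},\ (\epsilon/h)^{(1+\kappa)/2}\big\}.\tag{3}$$
Now apply (2). The first term in (3) used the margin condition only for $Q=\mathcal X$.

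*Part 2.* We use the following sublevel estimate (Carbery et al. 1999): if $|u^{(j)}|\ge b>0$ on an interval, then $\{|u|\le t\}$ has measure at most $C_j(t/b)^{1/j}$ in that interval.

Around each zero of $\tau$ there is an open ball on which $|\partial_e^j\tau|$ is bounded below, for some direction $e$ and some $1\le j\le\nu$. The projection of $Q$ along $e$ has measure at most $C\ell^{m-1}$. By Fubini's theorem, the part of $Q\cap\{|\tau|\le t\}$ in this ball has volume at most $C\ell^{m-1}t^{1/\nu}$ for $t\le1$.

Finitely many such balls cover the zeros, and $|\tau|\ge t_0$ on the rest of $\mathcal X$ for some $t_0\in(0,1)$. This proves the condition for $t<t_0$. For $t\ge t_0$, use $P(X\in Q)\le C\ell^{m-1}$.

*Part 3.* Let $E_r$ be the set where $r/2\le\operatorname{dist}(\cdot,\Sigma)\le r$ within a small fixed ball around the given point. There $\Sigma$ is a graph with small Lipschitz constant. For small $r$ and $h$, the volume of $E_r$ is therefore $\gtrsim r$, and the cells meeting $E_r$ have total volume $\lesssim r+h$.

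Put $a=Cr^{1/\kappa}$ on those cells and $a=0$ elsewhere, with $C$ such that $|\tau|\le a$ on $E_r$. Then
$$\|a\|_2^2\lesssim r^{2/\kappa}(r+h),\qquad \mathbb E[|\tau|\mathbb I\{|\tau|\le a\}]\gtrsim r^{1+1/\kappa}.$$
Take $r$ to be a small multiple of $\min\{\epsilon^{\kappa/(2+\kappa)},(\epsilon/h)^{\kappa/2}\}$ and apply (2). ∎

### S.5 Proof of Theorem 2.5

Let $\sigma$ be surface measure on $\Sigma$. When $m=1$, this is counting measure and the variable $y$ below is absent. Put
$$\omega=\frac W{|T'(0)|\,|\nabla f^*|},\qquad M_*=\max_\Sigma\,\omega W^{\vartheta-1},\qquad N_*=C_k(\rho^2-\|f^*\|_{\mathcal H}^2).$$
We must show that the limit equals $\mathsf K_sM_*N_*^\vartheta$.

*Step 1: expansion of the two risks.* We claim that if $g_n\to0$ in $C^1(\mathcal X)$, then
$$\mathcal E_T(f^*+g_n)=(1+o(1))\int_{\mathcal X}Wg_n^2\,dx,\qquad \mathcal E(f^*+g_n)=(1+o(1))\int_\Sigma\omega g_n^2\,d\sigma.\tag{4}$$
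The first formula is Taylor's theorem.

For the second, the signs can disagree only on $\{|f^*|\le\|g_n\|_\infty\}$, which shrinks to $\Sigma$. We have $\tau=(\mu_1+\mu_{-1})\tanh(L(f^*)/2)$ and $L'(0)=2T''(0)/|T'(0)|$. Uniformly on that set, therefore,
$$p|\tau|=(1+o(1))\,2W|f^*|/|T'(0)|.$$

Cover $\Sigma$ by finitely many boxes with orthonormal coordinates $(y,z)$. Choose them so that $\partial_zf^*$ has a positive lower bound, and $\Sigma$ is a graph $z=\varphi(y)$ that stays away from the top and bottom faces. For large $n$, the function $f^*+g_n$ increases in $z$ and has one zero $\varphi_n(y)$. By the mean value theorem, uniformly in $y$,
$$|\varphi_n-\varphi|=(1+o(1))\,|g_n|/\partial_zf^*,$$
with the right side evaluated on $\Sigma$.

The signs disagree on the segment between the two zeros. The integral of $|f^*|$ over this segment is $(1+o(1))g_n^2/(2\partial_zf^*)$. Now use $dy/\partial_zf^*=d\sigma/|\nabla f^*|$, and sum over a continuous partition of unity. The variation of $W$ and of the partition along the segments contributes $o(\int_\Sigma g_n^2\,d\sigma)$. This proves (4).

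*Step 2: a sharp trace inequality.* For $v\in H^s(\mathbb R)$ and $t>0$, Fourier inversion and the Cauchy–Schwarz inequality give
$$\|v\|_\infty^2\le I(t)\big(\|v\|_2^2+t\||\partial|^sv\|_2^2\big),\qquad I(t)=\frac1{2\pi}\int_{\mathbb R}\frac{d\xi}{1+t|\xi|^{2s}}=\frac{\vartheta\,t^{-\vartheta}}{\sin(\pi\vartheta)}.$$
Minimizing over $t$ gives Taikov's inequality
$$\|v\|_\infty^2\le\mathsf K_s\|v\|_2^{2(1-\vartheta)}\||\partial|^sv\|_2^{2\vartheta}.$$
For $\hat v=(1+|\xi|^{2s})^{-1}$, the value $v(0)^2$ equals the right side.

Apply this on lines, and use Hölder's inequality in $y$. For $F\in H^s(\mathbb R^m)$ and any orthonormal coordinates,
$$\int\sup_zF(y,z)^2\,dy\le\mathsf K_s\|F\|_2^{2(1-\vartheta)}\|\Lambda F\|_2^{2\vartheta}.\tag{5}$$
Conversely, for each $\delta>0$ there is a nonzero $\Xi\in C_c^\infty(\mathbb R^m)$ with
$$\int\Xi(y,0)^2\,dy\ge(1-\delta)\mathsf K_s\|\Xi\|_2^{2(1-\vartheta)}\|(-\Delta)^{s/2}\Xi\|_2^{2\vartheta}.\tag{6}$$
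To see this, take $\Xi(y,z)=\zeta(y/l)v(z)$, where $0\ne\zeta\in C_c^\infty$ and $v\in C_c^\infty$ is close in $H^s$ to the extremal function. As $l\to\infty$, dominated convergence in the Fourier domain gives $l^{1-m}\|(-\Delta)^{s/2}\Xi\|_2^2\to\|\zeta\|_2^2\||\partial|^sv\|_2^2$.

*Step 3: upper bound.* Let $f^*+g_n\in\mathcal F_\rho$ have excess surrogate risk at most $\epsilon_n\to0$. The sequence $g_n$ is bounded in $\mathcal H$ and tends to zero in $L^2$, so it tends to zero weakly in $\mathcal H$. Since $s>1+m/2$, the embedding of $\mathcal H$ in $C^1$ is compact, and (4) applies.

The minimal-norm extensions $G_n$ depend linearly and isometrically on $g_n$, so they also tend to zero weakly. Expanding $\|f^*+g_n\|_{\mathcal H}^2\le\rho^2$ gives $\|\Lambda G_n\|_2^2\le N_*+o(1)$.

For $\chi\in C_c^\infty$, the commutator $\Lambda\chi-\chi\Lambda$ is compact from $H^s$ to $L^2$. Indeed, write $\hat\Lambda$ for the symbol of $\Lambda$. The commutator acts on $\widehat{\Lambda G}$ through a kernel whose absolute value is
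$$(2\pi)^{-m}|\hat\chi(\xi-\eta)|\frac{|\hat\Lambda(\xi)-\hat\Lambda(\eta)|}{\hat\Lambda(\eta)}\le C\,\frac{(1+|\xi-\eta|)^s|\hat\chi(\xi-\eta)|}{1+|\eta|}.$$
The part with $|\eta|\le l$ is Hilbert–Schmidt. The rest has norm $O(1/l)$ by Young's inequality, which proves compactness.

Cover $\Sigma$ by finitely many small balls $U_j\subset\mathcal X$ centered at points $x_j\in\Sigma$. Choose them so that $W$ and $\omega$ vary by a factor at most $1+\delta$ in each. Also require $\Sigma\cap U_j$ to lie in a graph over the tangent plane at $x_j$, with area element at most $1+\delta$. Take $\chi_j\in C_c^\infty(U_j)$ with $\sum_j\chi_j^2\le1$ and equality on $\Sigma$. Compactness of the commutators gives
$$\sum_j\|\Lambda(\chi_jG_n)\|_2^2=\sum_j\|\chi_j\Lambda G_n\|_2^2+o(1)\le N_*+o(1).$$
By (5), Hölder's inequality in $j$, and (4),
$$\begin{aligned}
\int_\Sigma\omega g_n^2\,d\sigma
&\le(1+\delta)^2\mathsf K_s\sum_j\omega(x_j)\|\chi_jG_n\|_2^{2(1-\vartheta)}\|\Lambda(\chi_jG_n)\|_2^{2\vartheta}\\
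&\le(1+\delta)^2\mathsf K_sM_*\Big(\sum_jW(x_j)\|\chi_jG_n\|_2^2\Big)^{1-\vartheta}(N_*+o(1))^\vartheta\\
&\le(1+\delta)^3(1+o(1))\,\mathsf K_sM_*N_*^\vartheta\,\epsilon_n^{1-\vartheta}.
\end{aligned}$$
The sequence and $\delta$ were arbitrary, so (4) gives the upper bound.

*Step 4: lower bound.* Place the origin at a point $x_0\in\Sigma$ attaining $M_*$, with $z$ normal to $\Sigma$. With $\Xi$ from (6), put $g_t(x)=b\,t^{s-m/2}\,\Xi(x/t)$. Here $b,t>0$ are determined by
$$b^2\|(-\Delta)^{s/2}\Xi\|_2^2=(1-\delta)N_*,\qquad W(x_0)\,b^2t^{2s}\|\Xi\|_2^2=(1-\delta)\epsilon.$$
As $\epsilon\to0$, we have $\|\Lambda g_t\|_2^2\to(1-\delta)N_*$. Also, $g_t\to0$ in $C^1$ and weakly in $\mathcal H$. For small $\epsilon$, it follows that $f^*+g_t\in\mathcal F_\rho$, and (4) gives $\mathcal E_T(f^*+g_t)\le\epsilon$.

On bounded sets, $\Sigma/t$ converges in $C^1$ to the plane $z=0$. By (4) and (6),
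$$\mathcal E(f^*+g_t)=(1+o(1))\,\omega(x_0)\,b^2t^{2s-1}\int\Xi(y,0)^2\,dy\ge(1+o(1))(1-\delta)^2\,\mathsf K_sM_*N_*^\vartheta\,\epsilon^{1-\vartheta}.$$
Let $\delta\downarrow0$. ∎

### S.6 Proof of Theorem 2.6

*Part 1.* The distribution function of $\tau(X)$ has a finite derivative at almost every $c$. For such $c$, there is $K_c$ with $P(|\tau(X)-c|\le t)\le K_ct$ for all $t>0$. The first bound in (3), together with (2), gives the exponent $2/3$.

Now let $s\ge m$ and $s>3/2$. As $(m,s)\ne(2,2)$, we have $s>1+m/2$. A compactly supported $H^s$ extension of $\tau$ thus belongs to $C^1\cap W^{m,1}(\mathbb R^m)$. By Bourgain et al. (2015, Theorem 4.1), the critical values of a function in $W^{m,1}(\mathbb R^m)$ form a Lebesgue null set. For every other $c$, parts 1 and 2 of Theorem 2.4 apply with $\nu=1$.

*Part 2.* Take $X$ uniform, $\mu_{-1}=1$ and $\mu_1=1+\tau$. If $s\ge m$, take $\tau(x)=x_1$ and apply part 3 of Theorem 2.4.

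Suppose that $s<m$. Starting from $[0,1]$, at stage $j\ge1$ keep the two end subintervals of length
$$\ell_j=2^{-j-1}\{1+1/(j+1)\}$$
in every interval from stage $j-1$. The new gaps have length $\delta_j=2^{-j}/\{j(j+1)\}$. Products of the stage-$j$ intervals give $2^{mj}$ cubes, separated by at least $\delta_j$.

Label the $2^m$ children $Q$ of each cube by distinct digits $e(Q)\in\{0,\dots,2^m-1\}$. For each stage-$j$ cube, choose a smooth $0\le\phi_Q\le1$ that equals $1$ on $Q$, vanishes at distance at least $\delta_j/3$ from $Q$, and has derivatives of order $l$ bounded by $C_l\delta_j^{-l}$. Define
$$\tau=\sum_{j\ge1}\tau_j,\qquad\tau_j=2^{-mj}\sum_{Q\text{ of stage }j}e(Q)\phi_Q.$$
The supports within a stage are disjoint, so interpolation gives $\|\tau_j\|_{H^s}\le C2^{-mj}\delta_j^{-s}$. This is summable because $s<m$. Hence $\tau\in\mathcal H$, and $0\le\tau\le1$.

Put $t=2^{-mj}$. On each stage-$j$ cube, $\tau_1+\dots+\tau_j$ is constant, and these constants run through all multiples of $t$ in $[0,1)$. The rest of the series lies in $[0,t]$. For every $c\in(0,1)$ and $t\le1/6$, some stage-$j$ cube $Q$ therefore satisfies
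$$t\le|\tau-c|\le3t\quad\text{on }Q.$$
Its volume lies between $2^{-m}t$ and $t$.

Choose $j$ so that $t$ is within a factor $2^m$ of a small fixed multiple of $\epsilon^{1/3}$. For small $\epsilon$ we have $h\le\ell_j$, since $h\asymp\epsilon^{1/(2s)}$ and $\ell_j\asymp\epsilon^{1/(3m)}$. Put $a=3t$ on the cells meeting $Q$, and $a=0$ elsewhere. Then
$$\|a\|_2^2\le3^{m+2}t^3\le\epsilon/C,\qquad\mathbb E\big[|\tau-c|\,\mathbb I\{|\tau-c|\le a\}\big]\ge2^{-m}t^2.$$
By (2), $\Omega_{\rho,c}(\epsilon)\gtrsim\epsilon^{2/3}$. ∎

### S.7 Proof of Theorem 3.1

Let $\rho>0$ be an upper bound on $\|f^*\|_{\mathcal H}$. Write $\lambda=h^{2s}$ and $\eta=(nh^{2m})^{-1/2}$. In both parts, $h\to0$ and $\eta\to0$. Cells are taken with side $h'=1/\lceil1/h\rceil\asymp h$. All constants below depend on the trial only through $\rho$, $\bar w$, the bounds in A1 and, in part 2, $K$.

*Step 1: the linear term.* Put
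$$\xi=wAT'(Af^*(X)),\qquad v=wT''(Af^*(X)).$$
Both variables are bounded, $\mathbb E[\xi\mid X]=0$, and $\mathbb E[v\mid X]\asymp1$. Equip $\mathcal H$ with the inner product
$$\langle g,g'\rangle_\lambda=\mathbb E[v\,g(X)g'(X)]+\lambda\langle g,g'\rangle_{\mathcal H}.$$
Part 1 of Lemma 2.3 gives $\|g\|_\infty\le Ch^{-m/2}\|g\|_\lambda$. Thus the representer $k_x^\lambda$ of evaluation at $x$ satisfies $\|k_x^\lambda\|_\lambda^2\le Ch^{-m}$.

Let $\mathbb P_n$ denote the empirical mean, and define
$$Z=-\frac1n\sum_{i=1}^n\xi_ik_{X_i}^\lambda,\qquad \Delta_n=\sup_{\|g\|_\lambda,\|g'\|_\lambda\le1}\big|(\mathbb P_n-\mathbb E)[vgg']\big|.$$
Independence gives $\mathbb E\|Z\|_\lambda^2\le C/(nh^m)$. The variable $\Delta_n$ is at most the Hilbert–Schmidt norm of $(\mathbb P_n-\mathbb E)[v\,k_X^\lambda\otimes k_X^\lambda]$, so $\mathbb E\Delta_n^2\le C\eta^2$. Hence
$$\|Z\|_\lambda=O_P(\eta h^{m/2}),\qquad\|Z\|_\infty=O_P(\eta),\qquad\Delta_n=O_P(\eta).$$

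*Step 2: the remainder.* Since $\mathbb P_n[\xi g]=-\langle Z,g\rangle_\lambda$, Taylor's theorem gives, when $\|Z\|_\infty$ is small,
$$J_n'(f^*+Z)g=(\mathbb P_n-\mathbb E)[vZg]+\lambda\langle f^*,g\rangle_{\mathcal H}+\mathrm{Rem}.$$
Here $Z$ is held fixed in the expectation. Since $w\le Cv$,
$$|\mathrm{Rem}|\le C\|Z\|_\infty\,\mathbb P_n[v|Zg|]\le C\|Z\|_\infty(1+\Delta_n)\|Z\|_\lambda\|g\|_\lambda.$$
Thus $|J_n'(f^*+Z)g|\le\beta_n\|g\|_\lambda$, where
$$\beta_n=\rho h^s+\{\Delta_n+C\|Z\|_\infty(1+\Delta_n)\}\|Z\|_\lambda=O_P(h^s+\eta^2h^{m/2}).$$

There is $\delta>0$ such that $T''(\pm f)\ge\frac12T''(\pm f^*)$ whenever $\|f-f^*\|_\infty\le\delta$. If also $\Delta_n\le1/2$, then $J_n''(f)[g,g]\ge\|g\|_\lambda^2/4$. Since $h^{-m/2}\beta_n=o_P(1)$, with probability tending to one this holds throughout the $\|\cdot\|_\lambda$-ball of radius $9\beta_n$ about $f^*+Z$.

On the boundary of this ball, $J_n$ exceeds its value at the center by at least $(81/8-9)\beta_n^2>0$. By convexity, the minimizer lies inside. Therefore
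$$\hat f_\lambda=f^*+Z+U,\qquad\|U\|_\lambda=O_P(h^s+\eta^2h^{m/2}).\tag{7}$$

*Step 3: proof of part 1.* Here $\eta h^{m/2}=h^s$, so (7) gives $\|\hat f_\lambda-f^*\|_\lambda^2=O_P(\lambda)$. It follows that $\|\hat f_\lambda\|_{\mathcal H}=O_P(1)$ and $\|\hat f_\lambda-f^*\|_\infty=o_P(1)$. By A2, $\mathcal E_T(\hat f_\lambda)=O_P(\lambda)$. The last assertion follows by applying $\Omega_{\rho'}$ with a large fixed radius $\rho'$.

*Step 4: proof of part 2.* Here $\eta^2=h^{2\alpha-1}$ and $r_n=h^{2s-1}=1/(nh^m)$. Since $\eta^2h^{m/2}=h^{s+\alpha-1}\le h^s$, (7) gives $\|U\|_\lambda^2=O_P(h^{2s})$.

A wrong sign at $x$ implies $c_0|\tau(x)|\le|Z(x)|+|U(x)|$. Consequently,
$$\mathcal E(\hat f_\lambda)\le\int p|\tau|\,\mathbb I\{c_0|\tau|\le2|U|\}\,dx+\int p|\tau|\,\mathbb I\{c_0|\tau|\le2|Z|\}\,dx.$$
By Lemma 2.3 and (3), the first term is at most
$$\Phi_{h'}(C\|U\|_\lambda^2)\le C\|U\|_\lambda^2/h=O_P(r_n).$$

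For the second term, $-Z(x)$ is the average of the independent centered variables $\xi_ik_x^\lambda(X_i)$. Their absolute values and their variances are at most $Ch^{-m}$. Hence
$$\mathbb EZ(x)^4\le C(r_n^2+r_n^3)\le Cr_n^2.$$
Apply Markov's inequality, and split the range of $|\tau|$ at the points $2^jr_n^{1/2}$. The margin condition bounds the expectation of the second term by
$$\mathbb E\big[|\tau|\min\{1,Cr_n^2/\tau^4\}\big]\le Kr_n+CKr_n\sum_{j\ge0}2^{-2j}\le Cr_n.$$
A final application of Markov's inequality completes the proof. ∎

### S.8 Proof of Theorem 3.2

We use Assouad's method. Let $N=\lceil n^{1/(2s+m-1)}\rceil$, $h=1/N$ and $t=bh^{s-1/2}$, where $b\in(0,1/8]$ is a small constant. Since $s\ge3/2$, we have $t\le bh$.

Let $z_1,\dots,z_{N^{m-1}}$ be the centers of the grid cubes of side $h$ in the section $x_1=1/2$ of $\mathcal X$. Choose $\phi\in C_c^\infty((-1/2,1/2)^m)$ with $0\le\phi\le1$ and $\phi=1$ on $[-1/4,1/4]^m$. For a vector $e$ of signs, put
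$$\tau_e(x)=\tfrac14\big(x_1-\tfrac12\big)+t\sum_je_j\,\phi\big((x-z_j)/h\big).$$
Let $X$ be uniform, let $\pi=1/2$, and let $R$ given $(X,A)$ be Bernoulli with mean $\{1+A\tau_e(X)\}/2$.

For small $b$, we have $|\tau_e|\le1/4$ and $\partial_1\tau_e\ge1/8$. So A1 holds, $w\le2$, and the local margin condition holds with $\kappa=1$ and $K=16$. By disjointness of supports and interpolation, the perturbation has squared $H^s$ norm at most $Ct^2h^{1-2s}=Cb^2$. The composition fact in Section 2.5 then bounds $\|f^*\|_{\mathcal H}$ uniformly in $e$ and $n$. All these trials thus belong to $\mathcal P$.

If $e$ and $e'$ differ in one coordinate, the Kullback–Leibler divergence between the two sample distributions is at most $Cnt^2h^m\le Cb^2$. For small $b$, Pinsker's inequality bounds their total variation distance by $1/2$.

Let
$$E_j=\{x:|x-z_j|_\infty\le h/4,\ |x_1-\tfrac12|\le2t\}.$$
On $E_j$ we have $e_j\tau_e\ge t/2$, and $E=\bigcup_jE_j$ has volume $2^{3-m}t$. Fix $x\in E_j$, and pair the sign vectors that differ only in coordinate $j$. For any estimator, the probabilities of a wrong assignment at $x$ sum to at least $1/2$ in each pair.

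Let $F\in[0,1]$ be the fraction of $E$ that is assigned wrongly. Averaging over $e$ and $x$ shows that $\mathbb E_eF\ge1/4$ for some $e$. For this $e$, we have $P_e(F\ge1/8)\ge1/8$. On that event,
$$\mathcal E(\hat f)\ge2^{-m-1}t^2\ge c_1r_n.\qquad∎$$
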